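# How much is too much? Harmonics, cutoffs and multiple descent in graph (over)smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Keriven (2022) proved that, on Gaussian-kernel latent space graphs, one round of mean aggregation can help a linear predictor while infinitely many rounds ruin it. In the regression formula he proposes for intermediate depths, the eventual damage comes from a fixed ridge penalty: without it, his main example improves forever. We ask what limits the depth when the readout is tuned, and show that it is sampling noise. When the latent coordinates are independent, smoothing first extracts one eigenfunction per leading coordinate. The finite sample also excites their *harmonics*, at amplitude $n^{-1/2}$, and these replace the extracted coordinates one at a time, at explicit depths $t_i\log n+O(1)$. For Gaussian regression we determine the order of the risk at all depths simultaneously, down to the sampling error. The curve can have any number of valleys, the best rate has an exponent given by a ratio of logarithms, and oversmoothing disappears at an explicit critical number of features. In Keriven's example, the best depth is $\log n/(2\log 3)+O(1)$ and the best risk has order $n^{-\log 2/\log 3}$.

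## 1 Introduction

A Graph Neural Network (GNN) repeatedly combines the features of neighboring nodes. With mean aggregation and no non-linearity, $k$ layers turn the feature matrix $Z\in\mathbb R^{n\times p}$ into
$$Z^{(k)}=L^kZ,\qquad L=D^{-1}A,$$
where $A$ is the adjacency matrix and $D$ the diagonal matrix of degrees. On a connected aperiodic graph the rows of $Z^{(k)}$ converge to a common value. This is known as *oversmoothing* [2, 3].

Keriven [1] exhibited a latent space model in which smoothing provably helps before it hurts. He analyzed ridge regression at $k=0,1,\infty$, and extrapolated a formula for other depths. In his two-dimensional example this formula first decreases and then increases. The increase occurs because the features become small compared with the penalty $\lambda$. At $\lambda=0$ the same formula decreases to zero and never comes back. Since a penalty can be tuned, this raises a question: **when the readout adapts to the scale of the features, how much smoothing is too much, and why?**

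We answer it with three results.

* **A staircase** (Theorem 1). For latent laws with independent coordinates, which include both examples of [1], the features lose one latent coordinate at a time. Each loss occurs within a bounded number of layers around an explicit depth $t_i\log n$, and we give its profile.
* **Multiple descent** (Theorem 2, Corollary 1). For Gaussian regression we find the order of the risk uniformly over $k\ge0$. Suppose the label depends on the first $r$ principal components and $p\geq r$. Below a critical width $p_c$, the risk has $p-r+1$ valleys with explicit locations and heights, and then returns to order one. From $p_c$ on, there is no oversmoothing.
* **A formula for the example of [1]** (Proposition 1), valid at every depth up to a factor $1+o(1)$.

These results hold for the exact Gaussian kernel, without the additive constant used in [1] to bound the degrees from below. Both theorems also cover Bernoulli edges.

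**Related work.** Quantitative results on depth mostly concern contextual stochastic block models. For two classes, Wu et al. [4] balance denoising against mixing and bound the turning point by $O(\log n/\log\log n)$. Their variance floor $1/n$ is the counterpart of our first harmonic, the constant. Removing the top eigenvector prevents degradation in the two-class model [5]; see also [6, 7]. In our model the other harmonics remain. Chen et al. [8] study a bias–variance trade-off in depth for regression. Scholkemper et al. [9] show that, on a fixed graph, linear GNNs with batch normalization converge to a top eigenspace. This corresponds to the last step of our staircase. To our knowledge, the earlier steps, the cutoffs, the valleys and the rates are new.

Several ingredients are classical. Perturbations are known to supply missing eigenvectors in subspace iteration [10], and early stopping of power iteration is used in [11]. The product structure of graph Laplacians for independent coordinates underlies [12], and harmonics are known in manifold learning as repeated eigendirections [13]. Spectral convergence for kernels bounded from below is proved in [14], and Gaussian fluctuations of eigenprojections of kernel matrices in [15]. Our degrees are not bounded from below, so we prove the versions we need.

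**Outline.** Sec. 2 sets up the model and Sec. 3 presents the staircase. Sec. 4 treats regression and Sec. 5 classification. Full proofs are in the appendix.

## 2 Preliminaries

**Notations.** Only the number of nodes $n$ and the depth $k$ vary. "W.h.p." means with probability tending to one. All bounds $O_P$ and $o_P$ are *uniform in $k$* over the range considered. In particular, $a_k\asymp_P b_k$ means that $\sup_k|\log(a_k/b_k)|$ is bounded in probability. We identify a function with the vector of its values at the nodes.

**Random graph model.** Each node $u$ has a latent variable $X_u\in\mathbb R^d$ and a label $Y_u\in\mathbb R$. These pairs are i.i.d. with law $P$. We write $x_j$ and $y$ for the coordinate functions, and $\operatorname{dist}$ for distance in $L^2(P)$. The features of node $u$ are $M^\top X_u$, where $M\in\mathbb R^{d\times p}$ has rows $M_j$ and $p\le d$. Let $W(x,x')=e^{-\|x-x'\|^2/2}$ and $W_{uv}=W(X_u,X_v)$. The graph is undirected and is either

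* *weighted*, with $A_{uv}=W_{uv}$, in which case we set $\kappa=0$; or
* *Bernoulli*, with conditionally independent edges $A_{uv}\sim n^{\kappa}\operatorname{Ber}(n^{-\kappa}W_{uv})$ for some $\kappa\ge0$. The factor $n^\kappa$ does not affect $L$.

The diagonal entries may be any numbers in $[0,n^\kappa]$. We put $\delta=n^{-(1-\kappa)/2}$.

**Learning.** The nodes are split deterministically into training and test sets, each of size proportional to $n$. The risk $\mathcal R^{(k)}$ is the mean squared test error of least squares fitted on the training rows of $Z^{(k)}$. It is unchanged if the features are rescaled or orthonormalized between layers.

*Every result below also holds for the smallest test error achieved by any linear readout of $Z^{(k)}$.* Hence the results hold for optimally tuned ridge regression, and the lower bounds hold for linear GNNs with arbitrary weights.

**Fundamentals and harmonics.** Define
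$$q(x)=\mathbb EW(x,X),\qquad \bar q=\mathbb Eq(X),\qquad \mathcal Lf(x)=\frac{\mathbb E[W(x,X)f(X)]}{q(x)}.$$
The Markov operator $\mathcal L$ is self-adjoint with respect to the probability measure $\pi(dx)=q(x)P(dx)/\bar q$.

**Assumption 1.** In some orthonormal basis, used from now on, the coordinates of $X$ are independent, with densities and finite moments of all orders. Moreover $\mathbb E[q(X)X]=0$, $\mathbb EY^2<\infty$, $\kappa<1/2$, and $\mathbb Eq(X)^{-s}<\infty$ for some $s>1/(1-\kappa)$.

The centering condition holds for all symmetric laws. By independence, $\mathcal L=\mathcal L_1\otimes\dots\otimes\mathcal L_d$. Each factor has eigenvalues $1=\theta_{j,0}>\theta_{j,1}>\theta_{j,2}\ge\dots>0$ (Lemma 5), with orthonormal eigenfunctions $\phi_{j,m}$ and $\phi_{j,0}=1$. The *modes* of $\mathcal L$ are therefore
$$h_\alpha=\prod_j\phi_{j,\alpha_j}(x_j),\qquad\theta_\alpha=\prod_j\theta_{j,\alpha_j},\qquad\alpha\in\mathbb N^d .$$

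We call $\phi_j=h_{e_j}$ the *fundamental* of coordinate $j$. It is an increasing function of $x_j$, and $c_j=\langle\phi_j,x_j\rangle_\pi>0$. We write $\theta_j$ for its eigenvalue and order the coordinates so that $\theta_1\ge\dots\ge\theta_d$.

All other modes, including the constant, are *harmonics*. We list them as $H_i=h_{\gamma_i}$, with eigenvalues $1=b_1>b_2\ge\cdots$. Note that
$$\theta_\alpha>\theta_j\quad\Longrightarrow\quad h_\alpha\text{ depends only on }x_1,\dots,x_{j-1}.\tag{1}$$
Finally, the *amplitude* of a mode at depth $k$ is
$$\sigma_\alpha(k)=\omega_\alpha\theta_\alpha^k,\qquad \omega_\alpha=\begin{cases}1&\text{for a fundamental,}\\ n^{-1/2}&\text{for a harmonic.}\end{cases}\tag{2}$$

## 3 Oversmoothing

We will see that $p$ features retain the $p$ modes of largest amplitude. We need a non-degeneracy condition.

**Assumption 2.** The eigenvalues of $\mathcal L$ in $[\theta_p,1]$ are simple, and $M_1,\dots,M_p$ are linearly independent.

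The indices $i\le p$ with $b_i>\theta_{p+1-i}$ form an interval $\{1,\dots,I\}$, with $I\geq1$. For these indices, $H_i$ overtakes $\phi_{p+1-i}$ in amplitude at depth $t_i\log n$, where
$$t_i=\frac1{2\log(b_i/\theta_{p+1-i})},\qquad 0=t_0<t_1<\dots<t_I<t_{I+1}=\infty .$$

**Theorem 1 (The oversmoothing staircase).** *Under Assumptions 1 and 2, there are random variables $\chi_1,\dots,\chi_I$, depending on $n$ but not on $k$ and converging jointly in law to almost surely nonzero limits, with the following property. Let*
$$\zeta_i(k)=\frac{\chi_i}{\sqrt n}\Big(\frac{b_i}{\theta_{p+1-i}}\Big)^k,\qquad V_k=\operatorname{span}\big(\phi_1,\dots,\phi_{p-I};\ \ \phi_{p+1-i}+\zeta_i(k)H_i,\ i\le I\big).$$
*Then for every sequence $k_n\to\infty$,*
$$\sup_{k\ge k_n}\big|\mathcal R^{(k)}-\operatorname{dist}(y,V_k)^2\big|\to0\quad\text{in probability.}$$

In particular, if $k/\log n\to t\in(t_i,t_{i+1})$, then
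$$\mathcal R^{(k)}\to\operatorname{dist}\big(y,\operatorname{span}(\phi_1,\dots,\phi_{p-i},H_1,\dots,H_i)\big)^2,\tag{3}$$
and each transition takes $O_P(1)$ layers. By (1), the harmonics in (3) are functions of coordinates that are still present. Each step thus exchanges a latent coordinate for a redundant feature. The last plateau is the spectral embedding by the top $p$ eigenfunctions. It involves $p-I$ latent coordinates, whereas the first plateau involves $p$.

**Remark 1.** If the readout has an intercept, Theorems 1 and 2 hold with the constant removed from the list of harmonics and added to every span. Indeed, the constant vector is an exact eigenvector of $L$, so its row can be deleted from the coefficient matrices in the proofs.

### 3.1 Sketch of proof

Let $q_u=\frac1n\sum_vA_{uv}$. The matrix $L$ is self-adjoint for $\langle f,g\rangle_n=\frac1{n\bar q}\sum_uq_uf_ug_u$. It is a contraction for the associated $L^m$ norms, which we denote $\|\cdot\|_m$. The first step locates its spectrum.

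**Lemma 1 (Spectrum).** *Under Assumption 1, let $\tau>0$ not be an eigenvalue of $\mathcal L$, and suppose that the modes in $\mathcal T=\{\alpha:\theta_\alpha>\tau\}$ have distinct eigenvalues. W.h.p., the eigenvalues of $L$ outside $[-\tau,\tau]$ can be listed as $(\hat\theta_\alpha)_{\alpha\in\mathcal T}$, with orthonormal eigenvectors $\psi_\alpha$, so that*
$$|\hat\theta_\alpha-\theta_\alpha|+\|\psi_\alpha-h_\alpha\|_4=O_P(\delta).$$
*Moreover $\|L^kf\|_4\le O_P(1)\,\tau^k\|f\|_4$, uniformly over $k\ge0$ and over $f$ orthogonal to these eigenvectors.*

In the population, $x_j$ is orthogonal to every mode that decays more slowly than $\phi_j$. In the sample this fails slightly, and the next lemma computes the defect. Let $\mathcal A$ be the set of functions of $x$ with all moments finite under $P$, and put
$$\xi_n(g)=\frac1{\bar q\sqrt n}\sum_uq(X_u)g(X_u).$$
For finitely many linearly independent $g\in\mathcal A$ with $\int g\,d\pi=0$, the variables $\xi_n(g)$ converge jointly to a non-degenerate Gaussian vector.

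**Lemma 2 (Seeding).** *In the setting of Lemma 1, let $\alpha\in\mathcal T$ and let $w\in\mathcal A$ satisfy $\langle h_\alpha,w\rangle_\pi=0$. Then*
$$\sqrt n\,\big\langle\psi_\alpha,(\theta_\alpha-\mathcal L)w\big\rangle_n=\xi_n\big(\theta_\alpha h_\alpha w-\mathcal L(h_\alpha\mathcal Lw)\big)+o_P(1).$$

This explains the factor $n^{-1/2}$ in (2). It remains to show that the seeds do not cancel each other, that is, that certain determinants formed from them are nonzero. This follows from the independence of the coordinates (App. A).

## 4 Finite smoothing: linear regression

We now take the regression model of [1]: $X\sim\mathcal N(0,\Sigma)$ and $Y=X^\top\beta^\star$, with $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ positive definite and $\beta^\star\ne0$. Here $\mathcal Lf(x)$ is the mean of $f$ under $\mathcal N(\Theta x,\Theta)$, where $\Theta=\Sigma(\mathrm{Id}+\Sigma)^{-1}$. This is Mehler's operator. Its modes are the normalized Hermite polynomials in the variables $\phi_j=x_j/c_j$, and
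$$\theta_j=\frac{\lambda_j}{1+\lambda_j},\qquad c_j^2=\frac{\theta_j}{1-\theta_j^2},\qquad\theta_\alpha=\prod_j\theta_j^{\alpha_j}.$$
Since $q(x)\propto\exp(-\sum_j\theta_jx_j^2/2\lambda_j)$, Assumption 1 amounts to $\kappa<\min(1/2,1-\theta_1)$.

The plateaus (3) equal $\sum_{j>p-i}\lambda_j(\beta^\star_j)^2$. So smoothing performs regression on the first $p$ *unobserved* principal components, then on $p-1$ of them, and so on. When a plateau is zero, we need finer information to find the best depth. Let $r$ be the largest index with $\beta^\star_r\ne0$.

**Assumption 3.** We have $p<d$, the eigenvalues of $\mathcal L$ in $[\theta_d,1]$ are simple, all $p\times p$ minors of $M$ are nonzero, and $\beta^\star$ is not in the column space of $\Theta^kM$ for any integer $k\geq 0$.

For given $\beta^\star$ and $p<d$, this holds for almost all $(\Sigma,M)$. Let $\sigma_{(p+1)}(k)$ be the $(p+1)$-th largest of the amplitudes (2), and define
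$$\Phi(k)=\min\Big(1,\ \frac{\sigma_{(p+1)}(k)}{\theta_r^k}\Big)^2 .$$

**Theorem 2 (Regression risk at all depths).** *Under Assumptions 1 and 3, uniformly over all $k\ge0$,*
$$\mathcal R^{(k)}+\delta^2\ \asymp_P\ \Phi(k)+\delta^2 .$$

On the weighted graph, $\delta^2=1/n$. To describe $\Phi$, define the *critical width*
$$p_c=\#\Big\{\alpha\in\mathbb N^d:\ \prod_j\theta_j^{\alpha_j}\ge\theta_r\Big\}.$$

**Corollary 1 (Multiple descent and optimal depth).** *Under the same assumptions:*

1. *If $p<r$, then $\mathcal R^{(k)}\asymp_P1$ at all depths.*
2. *If $r\le p<p_c$, let $N=p-r+1$. For $i\le N$, put*
$$t_i'=\frac1{2\log(b_i/\theta_{p+2-i})},\qquad\eta_i=\frac{\log(\theta_r/\theta_{p+2-i})}{\log(b_i/\theta_{p+2-i})}\in(0,1).$$
*Suppose that $\eta^\star=\max_i\eta_i\le1-\kappa$, as is automatic on the weighted graph. Then $t_{i-1}<t'_i<t_i$, and*
$$\mathcal R^{(k)}\asymp_P\begin{cases}(\theta_{p+2-i}/\theta_r)^{2k}&\text{if }k/\log n\in[t_{i-1},t_i']\quad\text{(descent)},\\ n^{-1}(b_i/\theta_r)^{2k}&\text{if }k/\log n\in[t'_i,t_i]\quad\text{(ascent)},\\ 1&\text{if }k/\log n\ge t_N .\end{cases}$$
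*Moreover $\min_k\mathcal R^{(k)}\asymp_Pn^{-\eta^\star}$, and every optimal depth is $t'_i\log n+O_P(1)$ for some $i$ with $\eta_i=\eta^\star$.*
3. *If $p\ge p_c$, then $\sup_{k\ge C\log n}\mathcal R^{(k)}=O_P(\delta^2)$ for some constant $C$.*

The first valley need not be the best. Take $\Sigma=\operatorname{diag}(2,\frac12,\frac14,\frac16)$, $r=2$ and $p=3$, on the weighted graph. The turning points are as follows, with rounded values.

| $k/\log n$ | $0$ | $0.26$ | $0.31$ | $0.63$ | $\ge1.74$ |
|---|---|---|---|---|---|
| order of $\mathcal R^{(k)}$ | $1$ | $n^{-0.44}$ | $n^{-0.32}$ | $n^{-0.64}$ | $1$ |

Stopping when the risk starts to rise therefore loses a power of $n$. Note also that an intercept lowers $p_c$ by only one (Remark 1). If $\theta_1^2>\theta_r$, a model with $p=r$ features and an intercept still oversmooths.

### 4.1 Sketch of proof

The error in representing $\phi_r$ is governed by the largest amplitude that the features cannot retain, divided by the amplitude of $\phi_r$. This gives the upper bound $\Phi$. The lower bound requires ruling out cancellations.

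For a harmonic $\gamma$, apply Lemma 2 with $w=x_j/(\theta_\gamma-\theta_j)$, and use the Hermite recurrence
$$x_jh_\gamma=c_j\big(\sqrt{\gamma(j)+1}\,h_{\gamma+e_j}+\sqrt{\gamma(j)}\,h_{\gamma-e_j}\big),$$
where $\gamma(j)$ is the $j$-th entry of $\gamma$. The terms in $h_{\gamma-e_j}$ cancel, which leaves
$$\sqrt n\langle\psi_\gamma,x_j\rangle_n=\nu_{\gamma j}\,\xi_n(h_{\gamma+e_j})+o_P(1),\qquad\nu_{\gamma j}=\frac{\theta_\gamma(1-\theta_j^2)c_j\sqrt{\gamma(j)+1}}{\theta_\gamma-\theta_j}\ne0.\tag{4}$$
The random factor depends only on $\gamma+e_j$, as in a Hankel matrix. Despite these repetitions, no minor vanishes.

**Lemma 3.** *Under Assumptions 1 and 3, let $B$ be the matrix with rows $B_\alpha=\omega_\alpha^{-1}\langle\psi_\alpha,Z\rangle_n\in\mathbb R^{1\times p}$, for $\theta_\alpha\ge\theta_d$. Then $B$ converges in law to a matrix whose $p\times p$ minors are all almost surely nonzero.*

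The proofs are in App. B.

### 4.2 Exact computation in dimension $d=2$

In the eigenbasis of $\Sigma$, the example of [1, Fig. 2a] has $\lambda_1=2$, $\lambda_2=1/2$, one feature $(x_1-x_2)/\sqrt2$, and label $y=x_1$ up to scale. Thus $\theta_1=2/3$ and $\theta_2=1/3$. As in [1], write $\lambda_j^{(k)}=\lambda_j\theta_j^{2k}$.

**Proposition 1.** *In this example, on the weighted graph, uniformly over all $k\ge0$,*
$$\mathcal R^{(k)}=(1+o_P(1))\,\lambda_1\,\frac{\lambda_2^{(k)}+G_n^2/n}{\lambda_1^{(k)}+\lambda_2^{(k)}+G_n^2/n},$$
*where $G_n$ does not depend on $k$ and converges in law to $\mathcal N\big(0,\frac{136}{7\sqrt{35}}\big)$.*

Deleting $G_n^2/n$ gives the formula of [1] at zero penalty, which decreases forever. With this term, the risk is smallest at depth $\log n/(2\log3)+O_P(1)$, where it has order $n^{-\log2/\log3}$. It returns to the variance of the label around depth $\log n/(2\log\frac32)$.

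## 5 Finite smoothing: classification

The second model of [1] has $Y$ uniform on $\{\pm1\}$ and $X\sim\mathcal N(Y\mu,\mathrm{Id})$ given $Y$. With the first axis along $\mu$, its coordinates are independent, so Theorem 1 applies.

**Corollary 2.** *Let $p=1$, $M^\top\mu\ne0$ and $\kappa<1/2$. For every $k_n\to\infty$, uniformly over $k\ge k_n$,*
$$\mathcal R^{(k)}=1-\frac{(\mathbb E\,Y\phi_1(X))^2}{\mathbb E\,\phi_1(X)^2+\chi_1^2\,\theta_1^{-2k}/n}+o_P(1).$$
*The numerator is positive, and $\chi_1$ converges in law to a non-degenerate centered Gaussian. The cutoff occurs at depth $t_1\log n+O_P(1)$, with $t_1\ge\frac1{16}e^{2\|\mu\|^2/3}$.*

The two communities do drift together, as observed in [1], but a tuned readout compensates for this. It fails only when their distance, of order $\theta_1^k$, falls to the order $n^{-1/2}$ of their common offset. The classes need not be well separated. The proof is in App. C.

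## 6 Conclusion and outlooks

In the models of [1], oversmoothing with a tuned linear readout is a finite-sample effect. Sampling excites slowly decaying harmonics, and these compete with the latent coordinates for the $p$ available dimensions. Comparing amplitudes gives the cutoffs, the valleys, the optimal depth and the critical width.

Our results are asymptotic in fixed dimension, and nearby valleys separate only for very large $n$. Independence matters: for a general latent law, the features may overlap all slow modes already in the population. It remains open to treat degrees below $\sqrt n$, where second-order terms compete with the seeds of Lemma 2, and non-linear layers, which create harmonics of their own.

## References

[1] N. Keriven. Not too little, not too much: a theoretical analysis of graph (over)smoothing. *NeurIPS*, 2022.

[2] Q. Li, Z. Han, X.-M. Wu. Deeper insights into graph convolutional networks for semi-supervised learning. *AAAI*, 2018.

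[3] K. Oono, T. Suzuki. Graph neural networks exponentially lose expressive power for node classification. *ICLR*, 2020.

[4] X. Wu, Z. Chen, W. Wang, A. Jadbabaie. A non-asymptotic analysis of oversmoothing in graph neural networks. *ICLR*, 2023.

[5] R. Wang, A. Baranwal, K. Fountoulakis. Analysis of corrected graph convolutions. arXiv:2405.13987.

[6] Q. Chen, W. Li, M. Qin, J. Hou. A spectral theory of normalized corrected GNN propagation. arXiv:2606.23572.

[7] O. Duranthon, L. Zdeborová. Statistical physics analysis of graph neural networks: approaching optimality in the contextual stochastic block model. arXiv:2503.01361.

[8] J. Chen, J. Schmidt-Hieber, C. Donnat, O. Klopp. Understanding the effect of GCN convolutions in regression tasks. arXiv:2410.20068.

[9] M. Scholkemper, X. Wu, A. Jadbabaie, M. Schaub. Residual connections and normalization can provably prevent oversmoothing in GNNs. *ICLR*, 2025.

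[10] B. Parlett. *The Symmetric Eigenvalue Problem*. SIAM, 1998.

[11] F. Lin, W. Cohen. Power iteration clustering. *ICML*, 2010.

[12] A. Singer. Spectral independent component analysis. *Appl. Comput. Harmon. Anal.*, 2006.

[13] C. Dsilva, R. Talmon, R. Coifman, I. Kevrekidis. Parsimonious representation of nonlinear dynamical systems through manifold learning: a chemotaxis case study. *Appl. Comput. Harmon. Anal.*, 2018.

[14] U. von Luxburg, M. Belkin, O. Bousquet. Consistency of spectral clustering. *Ann. Statist.*, 2008.

[15] V. Koltchinskii. Asymptotics of spectral projections of some random matrices approximating integral operators. *High Dimensional Probability*, 1998.

[16] S. Karlin. *Total Positivity*. Stanford University Press, 1968.

[17] M. Reed, B. Simon. *Methods of Modern Mathematical Physics IV*. Academic Press, 1978.

[18] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

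## Appendix

App. A proves Theorem 1, App. B treats regression, and App. C classification. App. D proves Lemmas 1 and 2 and does not depend on the other appendices. Throughout, $\kappa<1/2$ gives $\delta^2=o(n^{-1/2})$.

## A Oversmoothing

### A.1 From amplitudes to risk

Take $\mathcal T$ as in Lemma 1 and put $\hat\sigma_\alpha=\omega_\alpha\hat\theta_\alpha^k$. We write $\varrho<1$ for a constant such that w.h.p. $\hat\theta_\alpha/\hat\theta_\gamma\le\varrho$ whenever $\theta_\alpha<\theta_\gamma$. By Lemma 1,
$$\begin{aligned}&\hat\sigma_\alpha/\sigma_\alpha=1+o_P(1)&&\text{for }k\le\log^2n,\\ &\max(\hat\sigma_\alpha/\hat\sigma_\gamma,\ \sigma_\alpha/\sigma_\gamma)\le1/n\ \text{ w.h.p.}&&\text{for }k>\log^2n\text{ and }\theta_\alpha<\theta_\gamma.\end{aligned}\tag{5}$$

Let $S=S(k)$ be the set of $p$ modes in $\mathcal T$ with largest $\hat\sigma_\alpha$, with ties broken in favor of the larger eigenvalue. Given a matrix $B\in\mathbb R^{\mathcal T\times p}$ whose square submatrix $B_S$ is invertible, define, for $\alpha\in S$ and $\gamma\in\mathcal T\setminus S$,
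$$Q=BB_S^{-1},\qquad T_{\gamma\alpha}=\frac{\hat\sigma_\gamma}{\hat\sigma_\alpha}Q_{\gamma\alpha},\qquad g_\alpha=h_\alpha+\sum_{\gamma\notin S}T_{\gamma\alpha}h_\gamma,\qquad U_k=\operatorname{span}(g_\alpha)_{\alpha\in S}.\tag{6}$$
Equivalently, $U_k$ is spanned by the $p$ entries of $\sum_{\alpha\in\mathcal T}\hat\sigma_\alpha h_\alpha B_\alpha$.

**Lemma 4.** *Suppose that, over some range of depths, $Z^{(k)}$ has the same column space as $\sum_{\alpha\in\mathcal T}\hat\sigma_\alpha\tilde\psi_\alpha B_\alpha$, where the vectors $\tilde\psi_\alpha$ may depend on $k$. Suppose also that $Q=O_P(1)$ and $\|\tilde\psi_\alpha-h_\alpha\|_4=O_P(\varepsilon_n)$ with $\varepsilon_n\to0$. Then, over that range,*
$$\sqrt{\mathcal R^{(k)}}=(1+o_P(1))\operatorname{dist}(y,U_k)+O_P(\varepsilon_n).$$
*The same holds for the smallest test error of any linear readout.*

*Proof.* By the choice of $S$, we have $T=O_P(1)$. Multiplying on the right by $B_S^{-1}\operatorname{diag}(\hat\sigma_S)^{-1}$ shows that the column space is spanned by $\tilde g_\alpha=\tilde\psi_\alpha+\sum_{\gamma\notin S}T_{\gamma\alpha}\tilde\psi_\gamma$. For $a\in\mathbb R^S$, write $g(a)=\sum a_\alpha g_\alpha$ and $\tilde g(a)=\sum a_\alpha\tilde g_\alpha$.

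Let $\|\cdot\|_*$ be the root mean square on either the training or the test set. By Lemma 6(b), $\|\tilde g_\alpha-g_\alpha\|_*=O_P(\varepsilon_n)$. On the fixed finite-dimensional space spanned by $y$ and the $h_\alpha$, the law of large numbers gives $\|\cdot\|_*=(1+o_P(1))\|\cdot\|_{L^2(P)}$ uniformly. Hence, uniformly in $a$,
$$\|y-\tilde g(a)\|_*=(1+o_P(1))\|y-g(a)\|_{L^2(P)}+O_P(\varepsilon_n)\|a\|,\tag{7}$$
and likewise with $y$ replaced by $0$.

Since the $h_\alpha$ are linearly independent, $\|g(a)\|_{L^2(P)}\ge c\|a\|$ for a constant $c>0$. So the minimizers of the training, test and population errors are w.h.p. unique, and they are $O_P(1)$. Let $\hat a$ be the training or the test minimizer. Comparing it with the population minimizer through (7) gives
$$\operatorname{dist}(y,U_k)\le\|y-g(\hat a)\|_{L^2(P)}\le(1+o_P(1))\operatorname{dist}(y,U_k)+O_P(\varepsilon_n).$$
Apply (7) once more, on the test set. ∎

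### A.2 Proof of Theorem 1

Take $\mathcal T=\{\alpha:\theta_\alpha\ge\theta_p\}$. Its fundamentals are $e_1,\dots,e_p$. An invertible change of features does not alter the risk, so we may assume that the features are $z_j=x_j+\sum_{l>p}m_{lj}x_l$, for $j\le p$.

**Step 1: the seeds are non-degenerate.** Let $\alpha\in\mathcal T$ and $l\le d$ satisfy $\theta_\alpha>\theta_l$. On $\pi$-centered functions of $x_l$, the operator $\mathcal L$ has norm $\theta_l$. So there is such a function $w\ne0$ with $(\theta_\alpha-\mathcal L)w=x_l$, and $w\in\mathcal A$ by Lemma 5(b). By (1), $h_\alpha$ does not depend on $x_l$. Lemma 2 then gives
$$\sqrt n\langle\psi_\alpha,x_l\rangle_n=\xi_n(f_{\alpha l})+o_P(1),\qquad f_{\alpha l}=\theta_\alpha h_\alpha\,(w-\mathcal L^2w).$$

The functions $f_{\alpha l}$ are nonzero, centered and pairwise orthogonal in $L^2(\pi)$. Indeed, $f_{\alpha l}$ is the product of $h_\alpha(x_1,\dots,x_{l-1})$ and a nonzero centered function of $x_l$. For two different values of $l$, integrate first over the coordinate with the larger index. For equal values, use the orthogonality of the $h_\alpha$. Thus the $\xi_n(f_{\alpha l})$ have a non-degenerate joint Gaussian limit.

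**Step 2: a normal form.** Let $C_{\alpha j}=\langle\psi_\alpha,z_j\rangle_n$. By Lemmas 1 and 6(c), $C_{\alpha j}=c_{\alpha j}+O_P(\delta)$, where $c_{\alpha j}=\langle h_\alpha,x_j\rangle_\pi$ vanishes unless $\alpha$ is a positive multiple of $e_j$. When $\theta_\alpha>\theta_j$, Step 1 gives more:
$$\sqrt n\,C_{\alpha j}=G_{\alpha j}+o_P(1),\qquad G_{\alpha j}=\xi_n(f_{\alpha j})+\sum_{l>p}m_{lj}\,\xi_n(f_{\alpha l}).$$

The block $C_0=(C_{e_l,j})_{l,j\le p}$ tends to the invertible matrix $\operatorname{diag}(c_j)$. Put $\tilde Z=ZC_0^{-1}$ and $\tilde C=CC_0^{-1}$. Then $\tilde C_{\alpha l}=c_{\alpha l}/c_l+O_P(\delta)$, and the fundamental rows of $\tilde C$ form the identity matrix.

Let $\gamma$ be a harmonic with $\theta_\gamma>\theta_j$. In the identity $C_{\gamma j}=\sum_l\tilde C_{\gamma l}C_{e_l,j}$, each term with $l>j$ is $O_P(\delta^2)$. Therefore
$$\sqrt n\,\tilde C_{\gamma j}=\frac1{c_j}\Big(G_{\gamma j}-\sum_{l<j}\frac{c_{\gamma l}}{c_l}G_{e_l,j}\Big)+o_P(1).\tag{8}$$
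The variable $\xi_n(f_{\gamma j})$ appears in (8) for the pair $(\gamma,j)$ and for no other pair. So the variables (8) also have a non-degenerate joint Gaussian limit.

Define $B_{e_j}=e_j^\top$, and $B_{\gamma j}=\sqrt n\,\tilde C_{\gamma j}\mathbf 1\{\theta_\gamma>\theta_j\}$ for harmonics $\gamma$. Column $j$ of $\tilde Z$ is
$$\psi_{e_j}+n^{-1/2}\sum_{\gamma\text{ harmonic}} B_{\gamma j}\psi_\gamma+z_j^\perp,$$
where $\|z_j^\perp\|_4=O_P(1)$ and $z_j^\perp$ is orthogonal to all $\psi_\alpha$ with $\theta_\alpha\ge\theta_j$. Hence $L^k\tilde Z=\sum_\alpha\hat\sigma_\alpha\tilde\psi_\alpha B_\alpha$, where
$$\tilde\psi_{e_j}=\psi_{e_j}+\hat\theta_{e_j}^{-k}L^kz_j^\perp\quad(j\le p),\qquad\tilde\psi_\alpha=\psi_\alpha\quad\text{otherwise}.\tag{9}$$
Apply Lemma 1 with $\tau$ just below $\theta_j$. After increasing $\varrho<1$ if needed, we get $\|\tilde\psi_\alpha-h_\alpha\|_4=O_P(\delta+\varrho^{k_n})$ for $k\ge k_n$.

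**Step 3: the retained modes.** Among fundamentals, and among harmonics, amplitudes are ordered like eigenvalues. A harmonic can outrank a fundamental only if its eigenvalue is larger. So w.h.p., for every $k$, the set $S(k)$ is one of
$$S_i=\{e_1,\dots,e_{p-i},\gamma_1,\dots,\gamma_i\},\qquad0\le i\le I.$$
We have $\det B_{S_i}=\pm\Delta_i$, where $\Delta_0=1$ and $\Delta_i=\det(B_{\gamma_a,p+1-b})_{a,b\le i}$. All entries of this determinant are among the variables (8), so its limit is almost surely nonzero. Thus $Q=O_P(1)$, and Lemma 4 gives $\mathcal R^{(k)}=\operatorname{dist}(y,U_k)^2+o_P(1)$.

Set $\chi_i=\Delta_i/\Delta_{i-1}$. By Cramer's rule,
$$B_{\gamma_i}-\chi_iB_{e_{p+1-i}}\in\operatorname{span}(B_\alpha:\alpha\in S_{i-1}\cap S_i).\tag{10}$$

**Step 4: identifying the span.** Suppose $S(k)=S_i$. Consecutive amplitudes within either family have ratio at most $\varrho^k$. So for $\alpha\in S$ and $\gamma\notin S$ we have $\hat\sigma_\gamma/\hat\sigma_\alpha\le\varrho^k$, unless $\alpha$ is the last retained mode of one family and $\gamma$ is the first discarded mode of the other.

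Put $\hat\zeta_a=\chi_a\hat\sigma_{\gamma_a}/\hat\sigma_{e_{p+1-a}}$ for $a\le I$. By (10), the exceptional entries of $T$ are
$$T_{\gamma_{i+1},e_{p-i}}=\hat\zeta_{i+1}\quad(\text{if }i<I),\qquad T_{e_{p+1-i},\gamma_i}=1/\hat\zeta_i\quad(\text{if }i\ge1).$$
If $i=I$, the first entry is either absent or $O_P(n^{-1/2})$, since then $b_{I+1}<\theta_{p-I}$. The same ratio bounds give $\hat\zeta_a=O_P(\varrho^k)$ for $a>i+1$, and $1/\hat\zeta_a=O_P(\varrho^k)$ for $a<i$. Up to $o_P(1)$, the basis (6) is therefore
$$\phi_j\ \ (j\le p-I),\qquad\phi_{p+1-a}+\hat\zeta_aH_a\ \ (i<a\le I),\qquad H_a+\hat\zeta_a^{-1}\phi_{p+1-a}\ \ (a\le i).$$
All coefficients here are $O_P(1)$. By (5), replacing $\hat\zeta_a$ with $\zeta_a(k)$ changes them by $o_P(1)$, and yields a basis of $V_k$. The Gram matrices of these bases are bounded below, so $\operatorname{dist}(y,U_k)-\operatorname{dist}(y,V_k)=o_P(1)$. ∎

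## B Linear regression

In this section, $\mathcal T=\{\alpha:\theta_\alpha\ge\theta_d\}$.

### B.1 Proof of Lemma 3

By Lemma 1 and (4), $B$ converges in law to the matrix with rows
$$B^\infty_{e_j}=c_jM_j,\qquad B_\gamma^\infty=\sum_j\nu_{\gamma j}\,\xi_{\gamma+e_j}M_j,$$
where the finitely many $\xi_\alpha$ form a non-degenerate Gaussian vector. It suffices to show that each $p\times p$ minor is a nonzero polynomial in $\xi$.

Take $p-i$ fundamental rows and a set $\Gamma$ of $i$ harmonic rows. The case $i=0$ is part of Assumption 3. Otherwise, the fundamental rows are independent, so their common kernel has dimension $i$. Its image under $M$ also has dimension $i$. Choose a basis $m^1,\dots,m^i\in\mathbb R^d$ of this image whose last nonzero entries lie at distinct positions $j_1,\dots,j_i$. The minor is a nonzero constant multiple of
$$\det\Big(\sum_j\nu_{\gamma j}\,m^b_j\,\xi_{\gamma+e_j}\Big)_{\gamma\in\Gamma,\ b\le i}.$$

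Substitute $\xi_\alpha=\exp(t\log^2\theta_\alpha)$ and let $t\to\infty$. Entry $(\gamma,b)$ is asymptotic to a nonzero constant times $\exp\big(t(\log\theta_\gamma+\log\theta_{j_b})^2\big)$. The $\theta_\gamma$ are distinct, and so are the $\theta_{j_b}$. By the strict rearrangement inequality, the monotone matching is the unique permutation with the largest total exponent. So the determinant is nonzero for large $t$. ∎

### B.2 Proof of Theorem 2

Use the matrix $B$ of Lemma 3 in (6). For $\alpha\in S$ and $\gamma\notin S$, the entry $Q_{\gamma\alpha}$ is a ratio of two minors, so $|Q_{\gamma\alpha}|\asymp_P1$.

Write $Z=\sum_\alpha\omega_\alpha\psi_\alpha B_\alpha+Z^\perp$. The columns of $Z$ are combinations of the $\phi_j$, and $\|\phi_j-\psi_{e_j}\|_4=O_P(\delta)$. The projection onto the $\psi_\alpha$ has norm $O_P(1)$ for $\|\cdot\|_4$. So the columns of $Z^\perp$ are $O_P(\delta)$ in $\|\cdot\|_4$. Since the rows $B_{e_1},\dots,B_{e_p}$ converge to a basis, we can write $Z^\perp=\sum_{j\le p}z_j^\perp B_{e_j}$, with $\|z_j^\perp\|_4=O_P(\delta)$ and $z_j^\perp$ orthogonal to all $\psi_\alpha$.

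Define $\tilde\psi_\alpha$ by (9). Lemmas 1 and 4 give, for all $k\ge0$,
$$\sqrt{\mathcal R^{(k)}}=(1+o_P(1))\operatorname{dist}(y,U_k)+O_P(\delta).\tag{11}$$

In the basis $(h_\alpha)$, the label has coordinates $y_{e_j}=c_j\beta^\star_j$ and no others. The space $U_k$ is the graph of the matrix $T=O_P(1)$. By equivalence of norms,
$$\operatorname{dist}(y,U_k)\asymp_P\|y_{S^c}-Ty_S\|.$$
There are two cases.

* If $e_r\in S$, then $e_1,\dots,e_r\in S$ and $y_{S^c}=0$. For $\gamma\notin S$,
$$(Ty_S)_\gamma=\frac{\hat\sigma_\gamma}{\hat\sigma_{e_r}}\big(Q_{\gamma,e_r}y_{e_r}+O_P(\varrho^k)\big).$$
* If $e_r\notin S$, the fundamentals in $S$ have index less than $r$. The coordinate $e_r$ of $y_{S^c}-Ty_S$ is then $y_{e_r}+O_P(\varrho^k)$, and all coordinates are $O_P(1)$.

Let $\hat\Phi$ be defined like $\Phi$, using $\hat\sigma$. The two cases give $\operatorname{dist}(y,U_k)^2\le O_P(1)\hat\Phi(k)$ for all $k$. They also show that for each $\varepsilon>0$ there are $k_0$ and $c>0$ such that, for large $n$ and with probability at least $1-\varepsilon$,
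$$\operatorname{dist}(y,U_k)^2\ge c\,\hat\Phi(k)\quad\text{for all }k\ge k_0.$$

For each fixed $k<k_0$, the generators $\sum_\alpha\hat\sigma_\alpha h_\alpha B_\alpha$ of $U_k$ converge in probability to $x^\top\Theta^kM$. By Assumption 3 the distance then has a positive limit, while $\hat\Phi\le1$. Hence $\operatorname{dist}(y,U_k)^2\asymp_P\hat\Phi(k)$ over all $k\geq0$.

Finally, (5) gives $\hat\Phi+\delta^2\asymp_P\Phi+\delta^2$, and (11) concludes the proof. ∎

### B.3 Proof of Corollary 1

If $p<r$, then $\sigma_{(p+1)}\ge\theta_r^k$, so $\Phi=1$. If $p\ge p_c$, let $\theta'$ be the largest eigenvalue below $\theta_r$. At most $p$ amplitudes exceed $(\theta')^k$, so $\Phi(k)\le(\theta'/\theta_r)^{2k}$. This proves parts 1 and 3.

In part 2, there are $p_c-r\ge N$ harmonics with eigenvalue above $\theta_r=\theta_{p+1-N}$. Thus $N\le I$, and $b_i>\theta_r>\theta_{p+2-i}$ for $i\le N$. The interlacing $t_{i-1}<t_i'<t_i$ follows from the strict monotonicity of the $b_i$ and the $\theta_j$.

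For $k/\log n\in[t_{i-1},t_i]$, the $p$ largest amplitudes are those of $S_{i-1}$. Hence
$$\sigma_{(p+1)}(k)=\max\big(\theta_{p+2-i}^k,\ n^{-1/2}b_i^k\big)\le\theta_r^k .$$
The two terms are equal at $k=t_i'\log n$, where $\Phi=n^{-\eta_i}$. For $k\ge t_N\log n$, the $p$ modes of $S_N$ have amplitude at least $\theta_r^k$, so $\Phi=1$.

Since $\delta^2\le n^{-\eta^\star}\le\Phi$, Theorem 2 and the condition $\eta^\star\le 1-\kappa$ give $\mathcal R^{(k)}=O_P(\Phi(k))$. If $\eta^\star<1-\kappa$, then $\delta^2=o(\Phi)$ uniformly, which gives the matching lower bound.

In the boundary case $\eta^\star=1-\kappa$, we argue directly. Write the test-optimal predictor as $\tilde g(a)$ with $a=O_P(1)$, as in Lemma 4. Put $\tilde y=\sum_jy_{e_j}\tilde\psi_{e_j}$, and let $\mathbf v\in\mathbb R^{\mathcal T}$ be the coefficient vector of $y-g(a)$. By App. B.2, $\Phi^{1/2}=O_P(\|\mathbf v\|)$. The residual is $\sum_\alpha \mathbf v_\alpha\tilde\psi_\alpha+(y-\tilde y)$. By Lemma 8, whose hypothesis $\kappa>0$ holds here, the test inner products of $y-\tilde y$ with the $h_\alpha$ are $o_P(\delta)=o_P(\Phi^{1/2})$. The test Gram matrix between the $\tilde\psi_\alpha$ and the $h_\alpha$ has an invertible limit. So the inner products of the residual with the $h_\alpha$ form a vector of norm $\asymp_P\|\mathbf v\|$, and the lower bound follows from Cauchy–Schwarz.

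Thus $\mathcal R^{(k)}\asymp_P\Phi(k)$. Since $\Phi$ grows geometrically on both sides of each valley, the claims about the minimum and the minimizers follow. ∎

### B.4 Proof of Proposition 1

The modes in $\mathcal T$ have eigenvalues $1,\frac23,\frac49,\frac13$, and Assumption 3 holds. For $k\le\log^2n$, by (4) and (5), the line $U_k$ is spanned by
$$(1+o_P(1))\theta_1^kx_1-(1+o_P(1))\theta_2^kx_2+\frac{G_n}{\sqrt n}+O_P\Big(\frac{(4/9)^k}{\sqrt n}\Big)H_2,$$
where $G_n=\xi_n\big((1+\theta_1)x_1-(1+\theta_2)x_2\big)+o_P(1)$. A Gaussian integral gives the limiting variance
$$\prod_{l=1}^2\frac{1+\theta_l}{\sqrt{1+2\theta_l}}\cdot\sum_{j=1}^2\frac{(1+\theta_j)^2\lambda_j}{1+2\theta_j}=\frac{20}{3\sqrt{35}}\cdot\frac{102}{35}=\frac{136}{7\sqrt{35}}.$$

The term in $H_2$ is uniformly negligible compared with $\max(\theta_2^k,n^{-1/2})$, because $\sup_k\min\big(n^{-1/2}(4/3)^k,(4/9)^k\big)\to0$. In $L^2(P)$, the function $x_1$ is orthogonal to $1$, $x_2$ and $H_2$, and $x_2$ is orthogonal to $1$. This gives the stated formula for $\operatorname{dist}(y,U_k)^2$.

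For $k>\log^2n$, both this squared distance and the formula equal $\lambda_1+o_P(1)$. The error $O_P(n^{-1/2})$ in (11) is negligible, since $\Phi\ge n^{-\log2/\log3}$. ∎

## C Classification

*Proof of Corollary 2.* Put $m=\|\mu\|$. The law of $X$ is symmetric, and $q(x)\ge2^{-1-d/2}e^{-\|x\mp\mu\|^2/4}$. So $\mathbb Eq^{-s}<\infty$ for $s<2$, and Assumption 1 holds.

For $j\ge2$ we have $\theta_j=1/2$. Since $\mathcal Lx_1=\frac{x_1}2+\frac m2\tanh\frac{mx_1}2$, the Rayleigh quotient of $x_1$ shows that $\theta_1>1/2$. With Lemma 5(c) and $M^\top\mu\neq0$, this gives Assumption 2.

Theorem 1 applies with $I=1$ and $V_k=\operatorname{span}(\phi_1+\zeta_1(k))$. The variable $\chi_1=\Delta_1$ is asymptotically Gaussian by (8). The function $\phi_1$ is increasing, and it is odd by symmetry and simplicity. Hence $\mathbb E\phi_1(X)=0$. Since $\mathbb E[Y\mid X=x]=\tanh(mx_1)$, we also have $\mathbb E\,Y\phi_1(X)>0$. The formula follows.

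To bound $t_1$, use the test function $\operatorname{sign}(x_1)$. It shows that $1-\theta_1$ is at most twice the probability that two points drawn from $\bar q^{-1}W\,dP\,dP$ have first coordinates of opposite signs. Under this law, the two labels differ with probability at most $e^{-2m^2/3}$. Given that both labels equal $\pm1$, each first coordinate has law $\mathcal N(\pm m,2/3)$, and so has the wrong sign with probability at most $\frac12e^{-3m^2/4}$. Thus $1-\theta_1\le4e^{-2m^2/3}$. We conclude using $\log(1/\theta_1)\le2(1-\theta_1)$. ∎

## D Technical lemmas

Assumption 1 is in force. We use two elementary facts about a Markov operator $K$. First, Jensen's inequality $|Kf|^{a/2}\le K|f|^{a/2}$ shows that, for $C\geq1$,
$$\|K\|_{2\to2+2\eta}\le C\quad\Longrightarrow\quad\|K\|_{a\to a(1+\eta)}\le C\ \text{ for all }a\ge2.\tag{12}$$
Second, for any $\theta$ and $f$,
$$\theta^mf=K^mf+\sum_{i=0}^{m-1}\theta^{m-1-i}K^i(\theta-K)f.\tag{13}$$

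### D.1 The population operator

**Lemma 5.**

*(a) The operator $\mathcal L$ is positive definite on $L^2(\pi)$, with trace $\mathbb E[1/q(X)]<\infty$.*

*(b) The set $\mathcal A$ is stable under products and under $\mathcal L$. If $w\in L^2(\pi)$, $\theta>0$ and $(\theta-\mathcal L)w\in\mathcal A$, then $w\in\mathcal A$. In particular, every $h_\alpha$ is in $\mathcal A$.*

*(c) We have $1>\theta_{j,1}>\theta_{j,2}$. The function $\phi_j$ can be chosen increasing, and then $c_j>0$.*

*Proof.* (a) Write $W(x,x')=\langle\Psi_x,\Psi_{x'}\rangle$ with unit vectors $\Psi_x$ in a Hilbert space. Then $\mathcal L=JJ^*$, where $Ja(x)=\sqrt{\bar q}\langle\Psi_x,a\rangle/q(x)$. The squared Hilbert–Schmidt norm of $J$ is $\mathbb E[1/q]$. Strict positivity holds because the Gaussian has a positive Fourier transform.

(b) Since $\mathbb E|f|^m\le(\mathbb E\,qf^{2m})^{1/2}(\mathbb E\,q^{-1})^{1/2}$ and $q\le1$, we have $\mathcal A=\bigcap_mL^m(\pi)$. This gives stability. The factorization in (a) gives $|\mathcal Lf|\le\|f\|_{L^2(\pi)}/q$, and $1/q\in L^{1+s}(\pi)$ with $s>1$. By (12), high powers of $\mathcal L$ map $L^2(\pi)$ into any given $L^a(\pi)$. Now apply (13).

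(c) This is a classical total positivity argument [16]. A compact positive definite integral operator with an a.e. positive kernel has a simple top eigenvalue and an a.e. positive top eigenfunction [17, Thm. XIII.43]. Applied to $\mathcal L_j$, this gives $\theta_{j,1}<1$.

Apply it next to $\mathcal L_j\otimes\mathcal L_j$ on antisymmetric functions, viewed as functions on $\{a<a'\}$. The kernel is a positive multiple of $W(a,b)W(a',b')-W(a,b')W(a',b)$, which is positive for $a<a'$ and $b<b'$. The eigenvalues are $\theta_{j,l}\theta_{j,m}$ for $l<m$. Hence $\theta_{j,1}>\theta_{j,2}$, and the top eigenfunction $\phi_j(a')-\phi_j(a)$ has constant sign. Choosing this sign positive gives $c_j=\operatorname{Cov}_\pi(x_j,\phi_j)>0$. ∎

### D.2 Concentration

**Lemma 6.**

*(a) For some $c_0>0$, w.h.p. $\min_uq(X_u)\ge n^{c_0}\delta^2$. Also $\max_u|q_u/q(X_u)-1|=o_P(1)$.*

*(b) Uniformly over $f\in\mathbb R^n$, $(\frac1n\sum_uf_u^2)^{1/2}\le O_P(1)\|f\|_4$.*

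*(c) Let $F(x,x')$ be a finite sum of products $f(x)g(x')$ with $f,g\in\mathcal A$. Put $F_1(x)=\mathbb E(WF)(x,X)$, $F_2(x)=\mathbb E(WF)(X,x)$ and $\bar F=\mathbb EF_1(X)$. Then*
$$\frac1{n^2}\sum_{u,v}A_{uv}F(X_u,X_v)=\bar F+\frac1n\sum_u\big(F_1(X_u)+F_2(X_u)-2\bar F\big)+O_P(\delta^2).$$
*In particular, $\langle f,g\rangle_n=\langle f,g\rangle_\pi+O_P(n^{-1/2})$ for $f,g\in\mathcal A$.*

*(d) For $f\in\mathcal A$, $\|Lf-\mathcal Lf\|_4=O_P(\delta)$.*

*Proof.* (a) Choose $t\in(1/s,1-\kappa)$. By Markov's inequality, $\mathbb P(\min_uq(X_u)<n^{-t})\le n^{1-ts}\mathbb Eq^{-s}\to0$. Take $c_0=1-\kappa-t$.

Given $X_u$, the variables $A_{uv}$ for $v\ne u$ are i.i.d. in $[0,n^\kappa]$ with mean $q(X_u)$. When $q(X_u)\ge n^{c_0}\delta^2$, Chernoff's bound shows that a fixed relative deviation of their average has probability $e^{-\Omega(n^{c_0})}$. The diagonal contributes at most $\delta^2$ to $q_u$. A union bound concludes.

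(b) By Cauchy–Schwarz, $\frac1n\sum f_u^2\le(\frac1n\sum q_uf_u^4)^{1/2}(\frac1n\sum q_u^{-1})^{1/2}$. By (a), $\frac1n\sum q_u^{-1}\to\mathbb E[1/q]$ in probability.

(c) The diagonal contributes $O_P(\delta^2)$. Replacing $A_{uv}$ by $W_{uv}$ off the diagonal makes a centered error of variance $O(n^{\kappa-2})$. What remains is a U-statistic, and the degenerate part of its Hoeffding decomposition is $O_P(1/n)$.

(d) Let
$$R_u=q_u(Lf-\mathcal Lf)_u=\frac1n\sum_vA_{uv}\big(f(X_v)-\mathcal Lf(X_u)\big).$$
Given $X_u=x$, the summands with $v\neq u$ are i.i.d. and centered. Their $m$-th absolute moment is at most $2^mn^{\kappa(m-1)}q(x)\mathcal L|f|^m(x)$. With $g=f^4+\mathcal L(f^4)\in\mathcal A$, and including the diagonal term, we get
$$\mathbb E[R_u^4\mid X_u=x]\le Cg(x)\big(\delta^4q(x)^2+\delta^6q(x)+\delta^8\big).$$
By (a), w.h.p.
$$\|Lf-\mathcal Lf\|_4^4\le\frac Cn\sum_uR_u^4\,q(X_u)^{-3}\,\mathbf 1\{q(X_u)\ge\delta^2\}.$$
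The expectation of the right side is at most $C'\delta^4\mathbb E[g/q]$, and $\mathbb E[g/q]<\infty$ by Hölder's inequality. ∎

The test error gives full weight to low-degree nodes, which $\|\cdot\|_2$ barely sees. Together with Lemma 6(b), the next lemma controls these nodes.

**Lemma 7.** *Let $L_0$ have entries $W_{uv}/(nq_u)$. Then $\|L-L_0\|_{2\to2}\le n^{-c_0/3}$ w.h.p. Moreover, $\|L^m\|_{2\to4}=O_P(1)$ for some fixed $m$.*

*Proof.* We use the matrix Bernstein inequality [18]. For independent centered symmetric $n\times n$ matrices $E_i$ with $\|E_i\|\le a$ and $\|\sum\mathbb EE_i^2\|\le v$, it states that
$$\mathbb P\Big(\Big\|\sum E_i\Big\|\ge t\Big)\le2n\exp\Big(-\frac{t^2}{2v+2at/3}\Big).$$
Condition on the latent variables, and apply it to the off-diagonal part of the matrix with entries $(A_{uv}-W_{uv})/(n\sqrt{q(X_u)q(X_v)})$. By Lemma 6(a), applied to the weighted graph, w.h.p. we may take $a=n^{-c_0}$ and $v=2n^{-c_0}$. The diagonal part has norm at most $n^{-c_0}$. Taking $t=n^{-2c_0/5}$ and using $q_u/q(X_u)\to1$ proves the first claim. In particular, $\|L_0\|_{2\to2}\le2$ w.h.p.

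The matrix $(W_{uv})$ is positive semi-definite with unit diagonal. Hence
$$\Big|\sum_vW_{uv}f_v\Big|^2\le\sum_{v,v'}W_{vv'}f_vf_{v'}=n^2\bar q\,\langle f,L_0f\rangle_n,$$
and so $|(L_0f)_u|\le\sqrt2\|f\|_2/q_u$. Fix $0<\eta\le\min(\frac{s-1}2,\frac{c_0}3)$. Then $\frac1n\sum q_u^{-1-2\eta}=O_P(1)$, which gives $\|L_0\|_{2\to2+2\eta}=O_P(1)$.

W.h.p. each node has mass $q_u/(n\bar q)\ge n^{-2}$. Thus $\|f\|_\infty\le n\|f\|_2$, and by interpolation $\|f\|_{2+2\eta}\le n^\eta\|f\|_2$. It follows that $\|L-L_0\|_{2\to2+2\eta}\le1$. So $\|L\|_{2\to2+2\eta}=O_P(1)$, and iterating (12) proves the second claim. ∎

### D.3 Proof of Lemma 1

Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $\mathcal L$, and $\hat\mu_1\ge\hat\mu_2\ge\dots\ge0$ those of $L_0$. By Lemmas 6(c,d) and 7,
$$\langle h_\alpha,h_\gamma\rangle_n\to\mathbf 1_{\alpha=\gamma},\qquad\langle h_\alpha,L_0h_\gamma\rangle_n\to\theta_\alpha\mathbf 1_{\alpha=\gamma}$$
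in probability. The min–max principle gives $\hat\mu_i\ge\mu_i-o_P(1)$ for each $i$. On the other hand,
$$\sum_i\hat\mu_i=\frac1n\sum_uq_u^{-1}\to\mathbb E[1/q]=\sum_i\mu_i .$$
As all terms are nonnegative, this forces $\hat\mu_i\to\mu_i$ for each $i$.

By Lemma 7 and Weyl's inequality, the ordered eigenvalues of $L$ have the same limits, and the smallest is at least $-o_P(1)$. So w.h.p. exactly $|\mathcal T|$ of them lie outside $[-\tau,\tau]$, and each is separated from the rest of the spectrum by a fixed gap.

By Lemma 6(c,d), $\|(L-\theta_\alpha)h_\alpha\|_2=O_P(\delta)$ and $\|h_\alpha\|_2=1+O_P(\delta)$. The spectral theorem then gives $\hat\theta_\alpha=\theta_\alpha+O_P(\delta)$. For a suitable sign of $\psi_\alpha$, it also gives $\|f\|_2=O_P(\delta)$, where $f=h_\alpha-\psi_\alpha$.

Now $(\hat\theta_\alpha-L)f=(\hat\theta_\alpha-L)h_\alpha$ is $O_P(\delta)$ in $\|\cdot\|_4$. So (13) and Lemma 7 give $\|f\|_4=O_P(\delta)$.

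Finally, let $f$ be orthogonal to the $\psi_\alpha$. For $k\ge m$, we have $\|L^kf\|_4\le\|L^m\|_{2\to4}\,\tau^{k-m}\|f\|_2$. For $k<m$, use $\|L^kf\|_4\le\|f\|_4$. ∎

### D.4 Proof of Lemma 2

Since $L$ is self-adjoint,
$$\big\langle\psi_\alpha,(\theta_\alpha-\mathcal L)w\big\rangle_n=\langle\psi_\alpha,Lw-\mathcal Lw\rangle_n+(\theta_\alpha-\hat\theta_\alpha)\langle\psi_\alpha,w\rangle_n .$$
Both factors in the last term are $O_P(\delta)$. In the first term, replacing $\psi_\alpha$ by $h_\alpha$ costs $O_P(\delta^2)$, by Lemmas 1 and 6(d). We are left with
$$\langle h_\alpha,Lw-\mathcal Lw\rangle_n=\frac1{n^2\bar q}\sum_{u,v}A_{uv}\,h_\alpha(X_u)\big(w(X_v)-\mathcal Lw(X_u)\big).$$
Apply Lemma 6(c). Here $F_1=0$, $\bar F=0$, and $F_2=q\cdot\big(\theta_\alpha h_\alpha w-\mathcal L(h_\alpha\mathcal Lw)\big)$. Since $\delta^2=o(n^{-1/2})$, the lemma follows. ∎

### D.5 Edge noise averages out

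The last lemma is needed only for the boundary case $\eta^\star=1-\kappa$ of Corollary 1.

**Lemma 8.** *In the setting of App. B.2, suppose $\kappa>0$. For $\alpha\in\mathcal T$ and $g\in\mathcal A$, the test inner product of $\tilde\psi_\alpha-h_\alpha$ with $g$ is $o_P(\delta)$, uniformly in $k$.*

*Proof.* Call a random vector $e$ *weakly small* if $\|e\|_4=O_P(\delta)$ and if, for each fixed $g\in L^2(P)$, the averages of $e_ug(X_u)$ over all nodes and over the test nodes are $o_P(\delta)$. By Lemma 6(b) and density, it is enough to check this for bounded $g$ supported where $q$ is bounded below. By Lemma 6(a,b), inserting the weights $q_u/q(X_u)$ changes these averages by $o_P(\delta)$.

First, $Lf-\mathcal Lf$ is weakly small for $f\in\mathcal A$. With the weights inserted, the averages are constant-order multiples of
$$n^{-2}\sum_{u,v}A_{uv}\,(g/q)(X_u)\,\big(f(X_v)-\mathcal Lf(X_u)\big),$$
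where $u$ ranges over all nodes or over the test nodes. The off-diagonal part is centered with variance $O(1/n)$, and the diagonal part is $O_P(\delta^2)$. Both are $o_P(\delta)$ because $\kappa>0$.

Second, if $e$ is weakly small, then $\sup_{k\ge1}\|L^ke\|_2=o_P(\delta)$. Indeed, $\langle e,h_\gamma\rangle_n=o_P(\delta)$ for each mode $\gamma$. The convergence of the trace and of the matrix entries in App. D.3 shows that $L_0$ has arbitrarily small trace on the orthogonal complement of enough $h_\gamma$. Hence $\|L_0e\|_2^2\le2\langle e,L_0e\rangle_n=o_P(\delta^2)$, and Lemma 7 gives the claim. It follows that $L^ke$ is weakly small uniformly in $k\ge0$.

Now let $f=h_\alpha-\psi_\alpha$ and $e=(L-\theta_\alpha)h_\alpha$, which is weakly small. We have $(\hat\theta_\alpha-\theta_\alpha)\langle\psi_\alpha,h_\alpha\rangle_n=\langle\psi_\alpha,e\rangle_n=o_P(\delta)$. The vector $f'=f+e/\theta_\alpha$ therefore satisfies
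$$\|(L-\hat\theta_\alpha)f'\|_2=o_P(\delta),\qquad\langle\psi_\alpha,f'\rangle_n=o_P(\delta),$$
where the second estimate uses $\|h_\alpha\|_2=1+O_P(n^{-1/2})$. The spectral gap gives $\|f'\|_2=o_P(\delta)$, so $f$ is weakly small.

The vectors $z_j^\perp$ of App. B.2 are $O_P(1)$ combinations of such vectors $f$ and of their projections onto the $\psi_\gamma$. These projections are $o_P(\delta)$, so the $z_j^\perp$ are weakly small. Thus the term $\hat\theta_{e_j}^{-k}L^kz_j^\perp$ in (9) is weakly small for each fixed $k$. By Lemma 1, its $\|\cdot\|_4$ norm is at most $O_P(\delta)$ times a geometrically decaying factor, which gives uniformity in $k$. ∎
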